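# WHEN TEMPORARY LOSSES BUY SELF-IMPROVEMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A self-improvement loop that copies accepted revisions into its proposal pool also copies the errors of its judge. Accepting harmful revisions on purpose can dilute those errors, at a cost in utility. We ask how much later improvement a given cost can buy, in a recent model of self-reinforcement with a deterministic finite-output judge. One gain-to-loss ratio $r$ separates two regimes. If $r\ge1$, some acceptance rule drives utility to one almost surely. If $r<1$, no rule does so with positive probability, but temporary losses earn a superlinear return: letting the log-odds of utility fall to $-a$ makes log-odds of order $a^\beta$ attainable, for an explicit $\beta>1$. We determine the optimal limit law over all adaptive rules, including its constant, and construct rules that attain it. The law is a product of negative powers of independent gamma variables. The optimal regret over $T$ rounds then has order $(\log T)^{1/\beta}$ when $T$ is known, while the best order achievable by one rule at all horizons is $\log T$.

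## 1 INTRODUCTION

*When Self-Reinforcement Ends Self-Improvement* (Anonymous, 2026) studies a loop in which every accepted harmful revision becomes a template for later proposals. A deterministic judge repeats its mistakes on these copies. When expected losses exceed expected gains, a rule that keeps the expected utility change nonnegative can make only finitely many revisions. The same paper observes that accepting proposals the judge has correctly rejected makes the misclassified templates rarer. It computes how many such acceptances restore a positive expected change.

We ask whether this dilution ever repays its cost. If utility may fall to a prescribed level, how high can it rise afterwards?

The return is a power of the loss. The best rule spends its allowance on dilution and then recovers. For a long period afterwards, it reinvests all its gains in further dilution. It keeps its gains only at the end, when the pool is large. Log-odds of $-a$ are converted in this way into log-odds of order $a^\beta$. We prove that this strategy is asymptotically optimal in distribution and identify the distribution (Thm. 1). The exponent does not depend on the judge's initial false-positive rate. It exceeds one even if the judge's output is initially independent of proposal quality.

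Repeating the strategy need not produce convergence. We give a necessary and sufficient condition for some rule to drive utility to one (Thm. 2). When the condition fails, a trajectory with unbounded log-odds must repeatedly fall to depths proportional to its previous record. This separates the regret achievable at a known horizon from the regret achievable at all horizons (Thm. 3).

**Related work.** The model is that of Anonymous (2026). Its Thm. 2 bounds the number of revisions by normalized negative drift, and its Prop. 6 gives the dilution threshold. Its Prop. 3 treats the limit of utility under the fixed rule that follows a binary judge. These results do not optimize utility over rules. We use that paper's log-odds coordinates, and our balance identity builds on its relative-entropy potential. Hamm and Zhang (2026) analyze acceptance gates that bound losses relative to the starting state and show that stricter gates accept fewer updates. Our result quantifies the value of such a tolerance under copying.

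Controlled urns also appear in bandits with self-reinforcing preferences (Shah et al., 2018; Zhou et al., 2021) and in the Mabinogion problem (Stenlund, 2018). In those bandits, rewards are reinforced and the difficulty is learning unknown means. Here losses are reinforced and the parameters are known. Reaching a goal before ruin is a classical objective (Dubins and Savage, 1965). Our probabilistic tools are the embedding of urns in birth processes (Athreya and Karlin, 1968), which both bandit papers adapt to controlled urns, and the drift bound of Hajek (1982).

## 2 THE RETURN ON A TEMPORARY LOSS

### 2.1 MODEL

The state consists of a utility $x_t\in(0,1)$ and a pool of harmful templates. The judge has $J\ge2$ outputs, and $n_{j,t}\ge1$ templates receive output $j$. Write $n_t=\sum_jn_{j,t}$, $N=n_0$, and $q_{j,t}=n_{j,t}/n_t$. Fix $g,h,p\in(0,1)$, $\omega\in(0,1]$, and a probability vector $\nu$ on the outputs.

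In each round, the proposal is beneficial with probability $\omega p$ and then has output law $\nu$. It is harmful with probability $\omega(1-p)$ and then has output law $q_t$. Otherwise it has no effect. A *rule* accepts output $j$ with a probability $\pi_{t,j}$ determined by the history, which includes $x_t$ and the pool but not the current proposal.

An accepted beneficial proposal adds $gx_t(1-x_t)$ to utility. An accepted harmful proposal subtracts $hx_t(1-x_t)$ and adds one copy of its template to the pool. Both are called *revisions*.

Let $\theta_t=\log[x_t/(1-x_t)]$. At utility $x$, a beneficial revision raises $\theta$ by $\log(1+\frac{g}{1-gx})$, and a harmful one lowers it by $\log(1+\frac{h}{1-h+hx})$. As $x$ runs from 0 to 1, the gain increases from $g_0$ to $g_1$ and the loss decreases from $h_0$ to $h_1$, where

$$g_0=\log(1+g),\quad g_1=-\log(1-g),\quad h_0=-\log(1-h),\quad h_1=\log(1+h).$$

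Each is within $O(e^{-|\theta|})$ of its value at the nearer endpoint.

The *decoy* $*$ is an output that minimizes $\nu_j$, with ties broken in favor of the largest initial count. Set

$$r=\frac{pg_1}{(1-p)h_1},\qquad \rho=r\nu_*,\qquad \gamma=\frac{g_1}{h_1},\qquad \kappa=\frac{g_1h_0}{g_0h_1}>1. \tag{1}$$

Thus $r$ is the gain-to-loss ratio, in log-odds, near utility one.

### 2.2 THE OPTIMAL PEAK

**Definition 1** (Peak under a loss allowance)**.** For $a>|\theta_0|$, let $\tau_a=\inf\{t:\theta_t<-a\}$ and $P_a=\sup_{t<\tau_a}\theta_t$.

Suppose $r<1$. Let $\mu=1-\nu_*$ if $J=2$, and let $\mu$ be the smallest positive $\nu_j$ if $J\ge3$. With $\alpha=r\mu$ and $\mathrm{kl}$ the Bernoulli relative entropy, define

$$G(q)=\alpha(1-q)\log\frac{\alpha(1-q)}{(1-\alpha)q}-(\alpha-q),\qquad c_\mu=\max_{0<q\le\alpha}G(q)\,e^{-r\,\mathrm{kl}(\mu\|q)/(1-r)}. \tag{2}$$

The maximand is positive on $(0,\alpha)$ and vanishes at both ends. Finally, with $0^0=1$, put

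$$\chi(\kappa)=(\kappa-1)\log\frac{\kappa-1}{e}-(\kappa-\rho)\log(\kappa-\rho),\qquad C_\star=h_1c_\mu\Big[(\kappa/h_0)^{1-\rho}e^{\chi(\kappa)}\prod_j\nu_j^{r\nu_j}\Big]^{1/(1-r)}.$$

**Theorem 1** (Limit law of the optimal peak)**.** *Let $r<1$, let $W_j\sim\mathrm{Gamma}(n_{j,0},1)$ be independent, and set*

$$\beta=\frac{1-r\nu_*}{1-r}>1,\qquad \Xi=C_\star\prod_{j\ne *}W_j^{-r\nu_j/(1-r)}. \tag{3}$$

*For every $z>0$, with the supremum taken over all rules,*

$$\lim_{a\to\infty}\ \sup_\pi\ \mathbb P_\pi\big(P_a>za^\beta\big)=\mathbb P(\Xi>z). \tag{4}$$

*One family of rules attains the limit for every $z$. These rules never let $\theta_t$ fall below $-a$, make finitely many revisions, and satisfy $\theta_\infty/a^\beta\to\Xi$ in distribution.*

*Proof sketch.* Weight each beneficial revision by the reciprocal of the pool size. Under every rule, the weighted total is proportional to $\sum_j\nu_j\log n_{j,t}$, up to an error bounded in probability (App. A). A given relative growth of the errors therefore yields more improvement in a larger pool.

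Dilution produces a pool of order $a$ with $D_{\mathrm{KL}}(\nu\|q)\approx(1-\nu_*)\log a$. Growing the pool at a constant high utility conserves $rD_{\mathrm{KL}}(\nu\|q)+(1-r)\log n$. The divergence runs out when $n$ has order $a^\beta$, and a deterministic control problem gives the best final gain (App. B). The gamma variables record the early growth of the other outputs. App. C proves the bound for all rules, and App. D constructs rules that attain it.

The binary model of Anonymous (2026) gives a positive output to every beneficial proposal and to $b_0$ of the $N$ initial templates. There $\nu_*=0$ and $\mu=1$.

**Corollary 1** (Binary judge)**.** *In the binary model with $r<1$, we have $\beta=1/(1-r)$ and $\Xi=C_\star W^{-r/(1-r)}$, where $W\sim\mathrm{Gamma}(b_0,1)$. The limit depends on the number of errors $b_0$, but not on $N$.*

For example, $p=1/3$ and $g=h=0.2$ give $r\approx0.612$ and $\beta\approx2.58$. At the same parameters, an initially uninformative judge with $\nu=q_0=(1/2,1/2)$ has $\beta\approx1.79$.

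## 3 LONG-TERM UTILITY AND REGRET

For the fixed rule that follows a binary judge, Prop. 3 of Anonymous (2026) gives $x_t\to0$ when $r<1$. When $r>1$ and expected losses exceed expected gains, it gives both limits with positive probability. For adaptive rules we obtain a dichotomy that includes the critical value.

**Theorem 2** (When utility can converge to one)**.** *If $r\ge1$, some rule has $x_t\to1$ almost surely. If $r<1$, then under every rule, almost surely on $\{\sup_t\theta_t=\infty\}$,*

$$\limsup_{t\to\infty}\frac{-\theta_t}{\max_{i\le t}\theta_i}\ge\frac{1-r}{r}. \tag{5}$$

*In particular, every rule has $\mathbb P(x_t\to1)=0$ when $r<1$.*

Define the regret $\mathcal R_T=\sum_{t<T}(1-x_t)$.

**Theorem 3** (The value of knowing the horizon)**.** *Let $r<1$.*

*(i) For every $\delta\in(0,1)$ there are $c,C>0$ such that the following holds for large $T$. Every rule has $\mathcal R_T\ge c(\log T)^{1/\beta}$ with probability at least $1-\delta$. Some rule, depending on $T$, has $\mathcal R_T\le C(\log T)^{1/\beta}$ with probability at least $1-\delta$.*

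*(ii) Every rule has $\limsup_T\mathcal R_T/\log T>0$ almost surely. Some rule has $\limsup_T\mathcal R_T/\log T<\infty$ almost surely.*

*Proof sketch.* Small regret requires log-odds of order $\log T$, and a fall to $-a$ incurs regret of order $a$. Thm. 1 then gives (i). A rule that serves all horizons must keep setting records, so Eq. (5) forces falls of order $\log T$. App. E proves both theorems.

## 4 CONCLUSION AND DISCUSSION

Copying lets an acceptance rule shape its future harmful proposals. We determined how much this ability is worth. When $r\ge1$, it suffices for convergence to perfect utility. When $r<1$, it converts a loss of $a$ in log-odds into a gain with limit law $a^\beta\Xi$, and no rule does better.

The rules we construct know the parameters and observe the pool and the current utility. The impossibility statements also cover rules with less information. The results are asymptotic and use the assumption that beneficial proposals keep a fixed output law. The optimal return for rules that see only past judge outputs remains open.

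## A A CONSERVATION LAW FOR ALL RULES

Terms with $\nu_j=0$ are omitted from sums of logarithms. Define

$$\mathrm{KL}_t=D_{\mathrm{KL}}(\nu\|q_t),\qquad v_t=\sum_j\nu_j\log\frac{n_{j,t}}{\nu_j}=\log n_t-\mathrm{KL}_t,$$

$$S_t=\gamma\sum_{i<t}\frac{\mathbf 1\{\text{round }i\text{ is a beneficial revision}\}}{n_i},\qquad \Gamma_t=rv_t-S_t.$$

We write $O_P(1)$ for a tight family and $o_P(1)$ for one that tends to zero in probability.

**Lemma 1** (Conservation)**.** *The following hold uniformly over rules and initial states.*

*(a) $\sup_t|\Gamma_t-\Gamma_0|=O_P(1)$. In particular, this supremum is finite almost surely.*

*(b) On an extended probability space there are independent $W_j'\sim\mathrm{Gamma}(n_{j,0},1)$ such that, as $n_0,L\to\infty$,*

$$\Gamma_t=r\sum_j\nu_j\log(W'_j/\nu_j)+o_P(1),$$

*uniformly over the times at which every count with $\nu_j>0$ is at least $L$.*

*Proof.* Let $Z_j$ be independent unit-rate Yule processes started from $n_{j,0}$. We realize the pool as $n_{j,t}=Z_j(u_{j,t})$ for suitable clocks $u_{j,t}$.

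In a given round, a copy has probability $Q=\omega(1-p)\sum_j\pi_jq_j\le1-p$. If $Q=0$, nothing is accepted. Otherwise, run clock $j$ at speed $\omega(1-p)\pi_j/n$. Stop all clocks at the first birth or after time $-\log(1-Q)/Q$, whichever comes first. A birth occurs with probability $Q$, and its output has the required law. The running time has mean one and is at most $1/p$. Draw the rest of the round from its conditional law.

Since $\gamma p=r(1-p)$, the process $M_t=S_t-r\sum_j\nu_ju_{j,t}$ is a martingale. Its increments have conditional second moments at most $C\omega\sum_j\pi_{t,j}/n_t^2$. The quantity $\omega(1-p)\pi_{t,j}/n_t^2$ is the conditional mean of $(n_{j,t+1}-n_{j,t})/(n_{j,t}n_t)$. Doob's inequality therefore gives

$$\mathbb E\sup_tM_t^2\le C'\sum_{k\ge1}\frac1{k\max(k,n_0)}\le C'\,\frac{2+\log n_0}{n_0}.$$

Now $\Gamma_t=r\sum_j\nu_j\log[e^{-u_{j,t}}Z_j(u_{j,t})/\nu_j]-M_t$. For a Yule process started from $k$, the martingale $e^{-u}Z(u)$ has variance at most $k$ and a positive $\mathrm{Gamma}(k,1)$ limit. Hence $\sup_u|\log(e^{-u}Z(u)/k)|$ is finite, and it tends to zero in probability as $k\to\infty$. This proves (a). Applying the same estimate from the first time $Z_j\ge L$ proves (b). □

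A *capital process* $w_t$ gains $\gamma$ at each beneficial revision. It loses an amount $\ell_k$ at the harmful revision that takes the pool from size $k$ to $k+1$. Write $w^{[k]}$ for its value just before that revision, and set

$$y_k=\frac{w^{[k]}}k+\ell_k,\qquad K_t=\frac{w_t}{n_t}+\log n_t-rv_t=\frac{w_t}{n_t}+r\,\mathrm{KL}_t+(1-r)\log n_t. \tag{6}$$

A beneficial revision changes $w/n$ by $\gamma/n$, and a harmful one changes it by $-y_k/(k+1)$. Summation gives the balance identity

$$K_t=\frac{w_0}{n_0}+\log n_t-\sum_{k=n_0}^{n_t-1}\frac{y_k}{k+1}-\Gamma_t. \tag{7}$$

We also use a standard drift bound (Hajek, 1982).

**Lemma 2** (Holding a level)**.** *Let $X_i$ be adapted, with $|X_0|$ and all increments bounded by a constant. Before a stopping time $\tau$, suppose the conditional mean increment is at most $-c<0$ when $X_i\ge0$ and at least $c$ when $X_i<0$. Then there are $C_1,c_1>0$ such that $\mathbb P(|X_i|\ge y,\ i\le\tau)\le C_1e^{-c_1y}$ for all $i$ and $y$.*

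*Proof.* For small $c_1$, Taylor expansion gives $\lambda<1$ and $C_2$ such that the conditional mean of $e^{c_1|X_{i+1}|}$ is at most $\lambda e^{c_1|X_i|}+C_2$ on $\{i<\tau\}$. Iterate and apply Markov's inequality. □

## B THE DETERMINISTIC CONTROL PROBLEM

Assume $r<1$ in App. B–D. A *path* is a coordinatewise nondecreasing map $s\mapsto(n_j(s))_j\in[0,\infty)^J$ with $\sum_jn_j(s)=s$ and with $n_j(s)>0$ whenever $\nu_j>0$. Given a locally Lipschitz function $w$, define $q,v,\mathrm{KL},K$ as in App. A, with $s$ as the pool size. Differentiation gives, almost everywhere,

$$w'\le rsv'-1\quad\Longleftrightarrow\quad K'\le-w/s^2, \tag{8}$$

and likewise with equalities.

### B.1 THE FINAL HARVEST

Fix an output $\circ$ with $\nu_\circ=\mu$, different from $*$ if possible. Consider a pool of size $s$ that gives share $q\le\alpha$ to $\circ$. It divides the remainder among the other outputs in proportion to $\nu$, or gives it to $*$ if $\mu=1$. Its divergence is $\mathrm{kl}(\mu\|q)$.

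A *harvest* raises only $n_\circ$, until its share is $\alpha$. With equality in Eq. (8), we have $w'=\alpha/q_\circ-1\ge0$. Integration shows that $w$ gains $sG(q)$.

Now run a harvest backward from size 1 and capital $y>0$. At size $t\in(1-\alpha,1]$,

$$\hat v(1)-\hat v(t)=-\mu\log\Big(1-\frac{1-t}{\alpha}\Big),\qquad \hat w_y(t)=y-\int_t^1(ru\hat v'(u)-1)\,du.$$

The function $\hat w_y$ increases from $-\infty$ to $y$. Put $d=\mathrm{kl}(\mu\|\alpha)$ and $\Lambda(y)=\int_{1-\alpha}^1(\hat w_y(t))_+\,t^{-2}dt$, which is nondecreasing in $y$. Let $t_0$ be the zero of $\hat w_y$, and let $q$ be the share of $\circ$ there. Then $y=t_0G(q)$. Integrating $K'=-w/s^2$ over $[t_0,1]$ and using Eq. (2) gives

$$y+rd+\Lambda(y)=r\,\mathrm{kl}(\mu\|q)+(1-r)\log t_0\ge(1-r)\log(y/c_\mu). \tag{9}$$

### B.2 OPTIMALITY

Call $J=2$ with $0<\nu_*<1/2$ the *exceptional case*. In every other case, $\mu$ is the smallest positive $\nu_j$.

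**Lemma 3** (Bound on every path)**.** *Consider a path on $(0,s_e]$ and a function $w\ge0$ satisfying Eq. (8), with $K\le\bar K<\infty$. In the exceptional case, assume also that $q_\circ(s)<\alpha$ for all small $s$. Then $w(s_e)\le c_\mu e^{\bar K/(1-r)}$.*

*Proof.* Assume $w(s_e)>0$. Let $\zeta=\min_{j:\nu_j>0}q_j/\nu_j$, so that $w'\le r/\zeta-1$.

**Reduction to $\zeta(s_e)=r$.** If $\zeta(s_e)>r$, move back to the last point with $\zeta=r$. This does not decrease $w$. Such a point exists, since otherwise $w\ge w(s_e)$ near zero and $K$ is unbounded. If $\zeta(s_e)<r$, extend the path by raising the coordinates with the smallest $n_j/\nu_j$, with equality in Eq. (8), until $\zeta=r$. This increases $w$ and decreases $K$. We may thus assume $\zeta(s_e)=r$. Write $y=w(s_e)/s_e$.

**Comparison with a harvest.** Call $s$ *regular* if $v(s)-v(st)\le\hat v(1)-\hat v(t)$ for all $t\in(1-\alpha,1]$. Integration by parts gives

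$$\int_{st}^suv'(u)\,du=st\,[v(s)-v(st)]+\int_{st}^s[v(s)-v(u)]\,du.$$

At a regular point, therefore, $w(st)\ge s\,\hat w_{w(s)/s}(t)$. Since also $w\ge0$, Eq. (8) gives

$$\bar K\ge K(s)+\Lambda(w(s)/s). \tag{10}$$

**The nonexceptional case.** Let $e_j=[n_j(s_e)-n_j(s_et)]/s_e$, so that $\sum_je_j=1-t<\alpha$. Since $q_j(s_e)\ge r\nu_j$,

$$v(s_e)-v(s_et)\le-\sum_j\nu_j\log\Big(1-\frac{e_j}{r\nu_j}\Big)\le-\mu\sum_j\log\Big(1-\frac{e_j}{\alpha}\Big)\le-\mu\log\Big(1-\frac{1-t}\alpha\Big).$$

The second step holds because $-u\log(1-e_j/(ru))$ decreases in $u$. The third is superadditivity of a convex function vanishing at zero. So $s_e$ is regular.

Some output with $\nu_i>0$ has $q_i(s_e)=r\nu_i$. Data processing gives $\mathrm{KL}(s_e)\ge\mathrm{kl}(\nu_i\|r\nu_i)$. This is at least $d$, because $u\mapsto\mathrm{kl}(u\|ru)$ is convex, nonnegative, and zero at zero. Eq. (10) now gives

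$$\bar K\ge y+rd+\Lambda(y)+(1-r)\log s_e, \tag{11}$$

and Eq. (9) proves the claim.

**The exceptional case.** Here either $q_\circ(s_e)=\alpha$ or $q_*(s_e)=\rho$. Let $s'\le s_e$ be the first point with $q_\circ=\alpha$. For $s<s'$ we have $v'\le\mu/n_\circ$ and $n_\circ(s)\ge\alpha s'-(s'-s)$, so $s'$ is regular.

Set $U=w/s+r\,\mathrm{KL}$ and $I=\int_{s'}^{s_e}w\,s^{-2}ds$. By Eq. (8),

$$U'\le-w/s^2,\qquad (sU)'\le r\,\mathrm{KL}-(1-r).$$

Suppose that $I+r\,\mathrm{KL}(s_e)\ge rd$. Then $w(s')/s'+rd=U(s')\ge U(s_e)+I\ge y+rd$. Eq. (10) at $s'$ gives $\bar K\ge K(s_e)+I+\Lambda(y)$, and Eq. (11) follows. In particular, the claimed bound holds at every point with $q_\circ=\alpha$.

It remains to treat $q_*(s_e)=\rho$. Let $s^\flat$ be the last point with $q_\circ=\alpha$, and let $s^\sharp$ be the next point with $q=\nu$. Between them $\zeta\ge r$, so $w(s^\sharp)\le w(s^\flat)$. If $r\,\mathrm{KL}\le1-r$ on $[s^\sharp,s_e]$, then

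$$w(s_e)\le s_eU(s_e)\le s^\sharp U(s^\sharp)=w(s^\sharp)\le w(s^\flat),$$

and we are done.

Otherwise $r\,\mathrm{KL}>1-r$ at some $s^+\in[s^\sharp,s_e]$. Since $q_\circ(s^+)\ge\alpha$ and $rd\le r\log(1/r)\le1-r$, we must have $q_\circ(s^+)>\mu$. Let $s^-$ be the last earlier point with $q=\nu$. On $[s^-,s^+]$ we have $U\ge1-r$ and $s\,\mathrm{KL}'=1-sv'\le1-\mu=\nu_*$. Thus $w/s\ge1-r-r\nu_*\log(s/s^-)$, and the right side is negative at $s^+$. Consequently,

$$I\ge\frac{(1-r)^2}{2r\nu_*}\ge\frac{\mu(1-r)^2}{2\nu_*}\ge r\int_\alpha^\mu\frac{\mu-u}{u(1-u)}\,du=rd.$$

This case was settled above. □

### B.3 REACHING THE HARVEST

Let $\mathcal J=\{*\}\cup\{j:\nu_j>0\}$.

**Lemma 4** (Steering)**.** *For every $\eta>0$ there are a composition $q^\dagger$ with support $\mathcal J$ and $q^\dagger_*\ge1-\eta$, and a path on some $[1,s_e]$, supported on $\mathcal J$ and starting at $q^\dagger$, such that $w(s)=\int_1^s(ruv'(u)-1)\,du$ is nonnegative and*

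$$w(s_e)\ge(1-\eta)\,c_\mu\exp\{rD_{\mathrm{KL}}(\nu\|q^\dagger)/(1-r)\}.$$

*Proof.* Take the starting composition of the harvest that attains Eq. (2). If its decoy share is zero, make that share slightly positive. By continuity, it suffices to reach this composition from a suitable $q^\dagger$ along a path on which $r\,\mathrm{KL}+(1-r)\log s$ is constant. On such a path $rsv'=1$, so $w$ stays zero.

We construct the path backward. Write $q_j\propto e^{\xi_j}$ for $j\in\mathcal J$, and let the constancy condition determine the size. Then

$$d\log n_j=d\xi_j+\frac1{1-r}\sum_l(r\nu_l-q_l)\,d\xi_l.$$

Suppose $q_i<r\nu_i$. Move the coordinates $\xi_j$, $j\ne i$, linearly to any prescribed values, while decreasing $\xi_i$ at a large constant speed. Then $q_i$ decreases, and the term $l=i$ makes every $d\log n_j$ negative. This is a valid backward move.

At the start of the harvest, $q_\circ<r\nu_\circ$. If $\circ\ne*$, one move with $i=\circ$ achieves $q_*\ge1-\eta$. If $\circ=*$, then $J\ge3$ and $\nu$ has full support. A first move with $i=*$ makes a second output $i'$ so rare relative to a third that $q_{i'}<r\nu_{i'}$. A second move, with $i=i'$, achieves $q_*\ge1-\eta$. □

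## C PROOF OF THE UPPER BOUND IN THEOREM 1

Fix $z>0$, a sequence $a\to\infty$, and an arbitrary rule for each $a$. Set $B=za^\beta/h_1$ and $\bar a=\kappa a/h_0=\gamma a/g_0$.

**A dominating capital process.** Fix $\kappa'\in(h_0/h_1,\kappa)$ and $\lambda\in(\kappa'/h_0,\kappa/h_0)$. Let $\psi$ be continuous, equal to $\theta/h_1$ for $\theta\ge-b$, and of slope $\lambda$ below $-b$. Note that $\lambda>1/h_1$, $\lambda g_0<\gamma$, and $\lambda h_0>\kappa'$. Hence, for a large constant $b$, every beneficial revision raises $\psi(\theta)$ by at most $\gamma$. Every harmful revision lowers it by at least 1, and by at least $\kappa'$ when $\theta<-b$.

Let $w_0=\psi(\theta_0)$. Take $\ell_k=\kappa'$ if $w^{[k]}<\psi(-b)$, and $\ell_k=1$ otherwise. Induction gives $w_t\ge\psi(\theta_t)$, so $w_t\ge-\bar a$ before $\tau_a$.

Let $\tau$ be the first time with $w_t\ge B$, and let $E=\{\tau<\tau_a\}$. Then $\{P_a>za^\beta\}\subset E$. Estimates for the trajectory below hold on $E$, uniformly over $t\le\tau$.

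**A lower bound on the costs.** Put $f(s)=\min\{1,\max\{\rho,\kappa'-\bar a/s\}\}$. There is $X=O_P(1)$ such that, for $N\le k<n_\tau$,

$$e_k:=y_k-f(k)+Xk^{-1/3}\ge(w^{[k]})_+/k. \tag{12}$$

If $\ell_k=1$, this follows from $w^{[k]}\ge-b/h_1$. If $\ell_k=\kappa'$, then $w^{[k]}<0$ and $y_k\ge\kappa'-\bar a/k$, so it remains to show $y_k\ge\rho-Xk^{-1/3}$.

Since $\nu_j\ge\nu_*q_j$, each revision is beneficial with conditional odds at least $p\nu_*:(1-p)$. The numbers of beneficial revisions between copies thus dominate independent geometric variables of mean $\rho/\gamma$. The law of the iterated logarithm gives $w^{[k]}\ge(\rho-\kappa')k-Xk^{2/3}$, as required.

For $m\le\bar a/(\kappa'-\rho)$ and $n\ge\bar a/(\kappa'-1)$, direct integration gives

$$\int_m^n\frac{f(s)}s\,ds=\log n-\rho\log m-(1-\rho)\log\bar a-\chi(\kappa')-(\kappa'-\rho). \tag{13}$$

The sum $\sum_{k=m}^{n-1}f(k)/(k+1)$ differs from the integral by $O(1/m)$.

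**The shape of a successful trajectory.** Let $\Sigma_t=\sum_{N\le k<n_t}e_k/(k+1)\ge0$. Eq. (7) and Lem. 1(a) give

$$K_t+\Sigma_t=(1-\rho)\log\min(n_t,a)+O_P(1).$$

On the other hand, Eq. (6) and the definition of $\beta$ give

$$K_\tau\ge(1-\rho)\log a+\{B/n_\tau+(1-r)\log(n_\tau/B)\}-O(1).$$

The term in braces is bounded below and diverges as $|\log(n_\tau/B)|\to\infty$. Hence $\Sigma_\tau=O_P(1)$ and $|\log(n_\tau/B)|=O_P(1)$.

We also have $|w_t|/n_t=O_P(1)$. Indeed, $w_t\ge w_0-\kappa'n_t$. If $2n_t>n_\tau$, use $w_t\le B+\gamma$. Otherwise $w^{[k]}\ge w_t-\kappa'n_t$ for $n_t\le k<2n_t$, and Eq. (12) gives $2\Sigma_\tau\ge w_t/n_t-\kappa'$. Together these estimates yield

$$r\,\mathrm{KL}_t=(1-\rho)\log\min(n_t,a)-(1-r)\log n_t+O_P(1). \tag{14}$$

In particular, for fixed $\delta>0$, every count with $\nu_j>0$ has order $B$ once $n_t\ge\delta B$.

**Restarting from a diluted pool.** Fix $0<\epsilon<1-\rho$. Let $\sigma$ be the first time with $a^{1/3}\le n_t\le a^{1/2}$ and $w_t/n_t\le\rho-\kappa'+\epsilon$. If the pool passes through this range without such a time, then for large $a$ we have $e_k\ge\epsilon$ throughout the range. This gives $\Sigma_\tau\ge(\epsilon/6)\log a-O(1)$. Thus $\mathbb P(E,\ \sigma>\tau)\to0$.

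Condition on the history at $\sigma$, and apply Lem. 1(b) and Eq. (7) from that time. The resulting gamma variables $W_j'$ have shapes $n_{j,\sigma}$. By Eqs. (12) and (13), for each fixed $\delta>0$ and whenever $n_t\ge\delta B$,

$$K_t\le K^\star+o_P(1),\qquad K^\star=(1-\rho)\log\bar a+\chi(\kappa')+\epsilon+r\sum_j\nu_j\log\nu_j-rV, \tag{15}$$

where $V=\sum_j\nu_j\log W_j'-\nu_*\log n_\sigma$. We claim that, for every real $u$,

$$\limsup_{a\to\infty}\mathbb P(\sigma<\infty,\ V\le u)\le\mathbb P\Big(\sum_{j\ne*}\nu_j\log W_j\le u\Big). \tag{16}$$

Gamma variables increase stochastically with their shape, which proves the claim if $\nu_*=0$. Suppose $\nu_*>0$, and let $i$ have the largest count at $\sigma$. If $\nu_i>\nu_*$, or if another count exceeds $\sqrt{n_\sigma}$, then $V\ge c\log a-O_P(1)$ for some $c>0$. Otherwise $V=\sum_{j\ne i}\nu_j\log W_j'+o_P(1)$. This sum stochastically dominates the one in Eq. (16), because $\nu_i=\nu_*$, $n_{j,\sigma}\ge n_{j,0}$, and $n_{*,0}\ge n_{i,0}$. The claim follows.

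On $E$, Eq. (15) at time $\tau$ gives $V\le O_P(1)$. In the exceptional case, the preceding argument therefore forces $q_{*,\sigma}=1-o_P(1)$.

**Passing to a path.** We next show that, on $E$,

$$K^\star\ge(1-r)\log(B/c_\mu)-o_P(1). \tag{17}$$

Suppose instead that $K^\star\le(1-r)\log(B/c_\mu)-\epsilon'$ on a subset of $E$ with probability bounded below, for some $\epsilon'>0$ and along a subsequence. We can then select one such trajectory for each $a$ so that the $O_P(1)$ terms above stay bounded and the $o_P(1)$ terms vanish. A diagonal choice handles all $\delta=1,1/2,1/3,\ldots$.

Divide the counts and the capital by $B$, and regard them as functions of $s=n/B$. The interpolated counts are 1-Lipschitz. By Arzelà–Ascoli and Eq. (14), a subsequence converges to a path on some $(0,s_e]$. By Lem. 1(b), the increments of $S$ converge locally uniformly to those of $rv$.

In each round, $\Delta w=n\,\Delta S-\ell\,\Delta n$ with $1\le\ell\le\kappa'$. Summation by parts shows that, along a further subsequence, the capital converges to a locally Lipschitz $w$ with $w'\le rsv'-1$ and $w(s_e)=1$. The limit is nonnegative because $\bar a/B\to0$.

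In the exceptional case, Eq. (14) keeps $\mathrm{KL}_t>d+1$ from time $\sigma$ until size $\delta B$, for a small enough $\delta$. Shares move by $o(1)$ per round and $q_{\circ,\sigma}\to0$, so $q_\circ$ cannot cross $\alpha$ in this period. The limit thus has $q_\circ<\alpha$ near zero.

Rescaling subtracts $(1-r)\log B$ from $K$. By Eq. (15), the limit has $K\le-(1-r)\log c_\mu-\epsilon'$. Lem. 3 then gives $w(s_e)<1$, a contradiction. This proves Eq. (17).

Combine Eqs. (16) and (17), and let $\epsilon\downarrow0$ and $\kappa'\uparrow\kappa$. Since $\Xi$ has a continuous law, we obtain $\limsup_a\mathbb P(P_a>za^\beta)\le\mathbb P(\Xi>z)$. □

## D RULES THAT ATTAIN THE LIMIT

If only output $j$ is accepted, the next revision is beneficial with odds $p\nu_j:(1-p)q_j$. There are thus $c,\eta_0>0$ such that, whenever $q_*\ge1-\eta_0$:

- Accepting only one output in $\mathcal J\setminus\{*\}$ gives a mean change in $\theta$ of at least $c$ per revision.
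- Accepting only $*$ gives a mean change of at most $-c$ per revision. This uses $\rho<1$.

Fix a small $\eta<\eta_0/2$, and take $q^\dagger$ and the path from Lem. 4. To *dilute* is to accept only $*$. To *collect* is to accept only an output $j\in\mathcal J\setminus\{*\}$ that minimizes $n_j/q_j^\dagger$. To *hold* at a level is to collect below it and dilute otherwise. Set $s_1=\bar a/(\kappa-\rho)$ and $s_2=\bar a/(\kappa-1)$. The rule has five stages.

1. Dilute until $\theta\le-a+\sqrt a$.
2. Hold at $-a+\sqrt a$ until $n\ge s_2$.
3. Collect until $\theta\ge\sqrt a$.
4. Hold at $\sqrt a$ until $n_j/q_j^\dagger\ge(1-\eta)n_*/q_*^\dagger$ for all $j\in\mathcal J\setminus\{*\}$.
5. Raise these counts to $n_*q_j^\dagger/q_*^\dagger$. Then follow the path of Lem. 4, scaled to the current size.

Stage 5 is rounded to a sequence of single copies. To add a copy of output $j$, accept only $j$ until a harmful revision occurs.

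The rule rejects everything after stage 5. It also stops permanently if $\theta<-a+h_0$, if $q_*<1-\eta_0$ during stages 2–4, or after $\lceil a^{\beta+1}\rceil$ revisions. It therefore never falls below $-a$. The estimates below hold up to any early stop and show that an early stop has vanishing probability.

**Stage 1.** Under continued dilution, $q_*\to1$ and $\theta\to-\infty$. The strong law gives

$$\frac{\theta}{n}\to-h_0+\frac{g_0p\nu_*}{1-p}=-\frac{h_0(\kappa-\rho)}\kappa.$$

The stage thus ends at size $(1+o_P(1))s_1$, with all counts other than $n_*$ unchanged. Restart $S$ and apply Lem. 1 at this time. For $j\ne*$, the gamma variables have the laws in Thm. 1, and we denote them by $W_j$. The decoy's variable is $(1+o_P(1))s_1$.

**Stages 2 and 3.** By Lem. 2 and a union bound, with probability tending to one, $\theta$ stays within $\sqrt a/2$ of its level throughout stages 2 and 4. Within a stage, let $N_+$ and $N_-$ count the beneficial and harmful revisions so far.

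In stage 2 the increments are $g_0$ and $-h_0$ up to exponentially small errors, so $\gamma N_+-\kappa N_-=O(\sqrt a)$. Summation by parts shows that $S$ gains $\kappa\log(s_2/s_1)+o_P(1)$.

Stage 3 has positive drift, so it contains $O_P(a)$ revisions and leaves $S=O_P(1)$. By Lem. 1(a), all counts other than $n_*$ remain $O_P(1)$. The stage therefore has $O_P(1)$ harmful revisions and $(1+o_P(1))a/g_0$ beneficial ones. It adds $\bar a/s_2+o_P(1)=\kappa-1+o_P(1)$ to $S$. With probability tending to one, no early stop has occurred.

**Stage 4.** Now the increments are $g_1$ and $-h_1$ up to $O(e^{-\sqrt a/2})$, so $\gamma N_+-N_-=O(\sqrt a)$. Uniformly over the stage,

$$S_t=\kappa\log(s_2/s_1)+\kappa-1+\log(n_t/s_2)+o_P(1).$$

By Lem. 1(a),

$$r\,\mathrm{KL}_t+(1-r)\log n_t=\log n_t-S_t-\Gamma_t=(1-\rho)\log a+O_P(1).$$

The pool size and the number of revisions are thus $O_P(a^\beta)$. A count other than $n_*$ is raised only while it is below its target, so $q_*\ge q_*^\dagger-o_P(1)$. Hence the stage ends normally with probability tending to one, and each count is then within $O_P(1)$ of its target.

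All counts in $\mathcal J$ are now large. Lem. 1(b) gives $r\,\mathrm{KL}+(1-r)\log n=K^{(a)}+o_P(1)$, where

$$K^{(a)}=(1-\rho)\log\bar a+\chi(\kappa)+r\sum_j\nu_j\log\nu_j-r\sum_{j\ne*}\nu_j\log W_j.$$

**Stage 5.** Let $m$ be the pool size at its start. The first segment changes $\log n-rv$ by $O(\eta)$. It has positive drift and contains a number of copies proportional to $m$. With probability tending to one, $\theta$ therefore stays above $\sqrt a/4$ and ends the segment above $c_\eta m$, for some $c_\eta>0$.

Along the remaining path, the numbers of beneficial revisions between copies are independent geometric variables with bounded means $p\nu_j/((1-p)q_j)$. By Kolmogorov's maximal inequality, $\gamma N_+-N_-$ follows $\int(rsv'-1)\,ds$ uniformly within $o_P(m)$. This integral is nonnegative. So $\theta$ stays above $c_\eta m/2$ with probability tending to one, and its increments remain exponentially close to $g_1$ and $-h_1$. Lem. 4 now gives

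$$\theta_\infty\ge(1-O(\eta)-o_P(1))\,h_1c_\mu e^{K^{(a)}/(1-r)}=(1-O(\eta)-o_P(1))\,a^\beta\Xi.$$

Let $\eta$ tend to zero slowly with $a$. Since $\theta_\infty\le P_a$, the upper bound of App. C gives both Eq. (4) and convergence in distribution. □

## E PROOFS FOR LONG-TERM UTILITY AND REGRET

### E.1 PROOF OF THEOREM 2

**The case $r<1$.** Use the capital process with $w_0=\theta_0/h_1$ and $\ell_k\equiv1$, so that $\theta_t\le h_1w_t$. If $n_t$ stays bounded, Lem. 1(a) bounds $S_t$, and only finitely many revisions occur. Hence $n_t\to\infty$ almost surely on $\{\sup_t\theta_t=\infty\}$.

The ratio $w_t/n_t$ is bounded below and $\mathrm{KL}_t\ge0$. Eqs. (6) and (7) therefore show that the partial sums of

$$\sum_k\frac{w^{[k]}/k+1-r}{k+1}$$

are bounded above. For every $\epsilon>0$, it follows that $w^{[k]}\le-(1-r-\epsilon)k$ infinitely often. At such a time, every earlier value of $w$ is at most $w^{[k]}+k\le(r+\epsilon)k$. This proves Eq. (5).

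**The case $r\ge1$.** From any state, we describe an attempt that gives $\theta_t\to\infty$ with probability at least $1/2$ and otherwise declares failure in finite time. Repeating the attempt after each failure proves the theorem.

Dilute until the pool has size $m$, and restart $S$. Then collect until $\theta\ge\sqrt n$, where collecting now chooses the smallest count in $\mathcal J\setminus\{*\}$. Declare failure if $q_*<1-\eta_0$ during collection. As in stage 3 of App. D, collection takes $O_P(m)$ revisions and leaves $S$ and all counts other than $n_*$ at $O_P(1)$. Its failure probability vanishes as $m\to\infty$.

If $r>1$, now accept everything, and declare failure if $\theta<\sqrt m/2$. For large $m$, the mean increment per revision above this level is bounded below by a positive constant. Azuma's inequality shows that failure has vanishing probability, and that otherwise $\theta_t\to\infty$ almost surely.

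If $r=1$, then $\rho\le1/2$, so dilution has negative drift. Hold at the moving level $\sqrt{n_t}$. Declare failure if $|\theta_t-\sqrt{n_t}|>\sqrt{n_t}/2$ or if $q_*<1-\eta_0$. The level moves by $O(m^{-1/2})$ per revision, so Lem. 2 applies. Before failure, $g_0N_+\le h_0N_-+2\sqrt n$, so the $i$th revision occurs at size at least $\max(m,c_2i)$ for some $c_2>0$. The first kind of failure thus has probability at most

$$\sum_iC_1e^{-c_1\sqrt{\max(m,c_2i)}/2}\longrightarrow0.$$

Until failure, $\gamma N_+-N_-=O(\sqrt n)$. Summation by parts gives $S_t=\log(n_t/m)+O_P(1)$. Lem. 1(a) then gives $\mathrm{KL}_t=(1-\nu_*)\log m+O_P(1)$, uniformly in $t$.

The counts in $\mathcal J\setminus\{*\}$ differ by $O(1)$. At a failure of the second kind, all shares in $\mathcal J$ would therefore be bounded below, giving $\mathrm{KL}_t=O(1)$. This event also has vanishing probability. Without failure, revisions never stop, so $n_t\to\infty$ and $\theta_t\to\infty$. □

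### E.2 PROOF OF THEOREM 3

We use two deterministic facts. First, $\theta$ falls by at most $h_0$ per round. If $\theta_t\le-a$ for some $t\le T$, then $\mathcal R_T\ge a/(2h_0)-O(1)$. Second, if $\mathcal R_T\le\sqrt T/2$, then $\max_{t<T}\theta_t\ge\frac12\log T$.

**Known horizon.** For large $T$, the event $\mathcal R_T<c(\log T)^{1/\beta}$ forces $P_a\ge\frac12\log T$ at $a=3h_0c(\log T)^{1/\beta}$. By Thm. 1, this has probability below $\delta$ under every rule if $c$ is small.

For the upper bound, use the rule of App. D with a fixed small $\eta$ and $a=C'(\log T)^{1/\beta}$. For large $C'$, it finishes above $\log T$ with probability at least $1-\delta/2$. In each active round, the probability of a revision is bounded below. Stages 1–3 therefore last $O_P(a)$ rounds. Stages 4 and 5 last $O_P(a^\beta)$ rounds, each with regret at most $e^{-\sqrt a/4}$ outside an event of vanishing probability. The remaining rounds contribute at most one. This proves (i).

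**All horizons.** If $\theta_t$ is bounded above, regret is linear. Otherwise, along the times supplied by Eq. (5), either $\mathcal R_t>\sqrt t/2$ or $-\theta_t\ge c\log t$ for a constant $c>0$. Both alternatives give the lower bound.

For the upper bound, fix $j\ne*$ with $\nu_j>0$. Choose integers $M$ and $D$ with $g_0\omega p\nu_jM/2>2h_0+1$ and $D>e^M$, and set $m_k=ND^k$. In cycle $k$:

1. Dilute until the pool has size $m_k$.
2. Accept only $j$ for $Mm_k$ rounds.
3. Reject everything for $\lceil e^{m_k}\rceil$ rounds.

The cycle ends at size at most $(1+M)m_k<m_{k+1}$, so the rule is well defined.

Each cycle multiplies $\mathbb En_j$ by at most $(1+1/m_k)^{Mm_k}\le e^M$. Markov's inequality and Borel–Cantelli give $n_j=o(m_k)$ at the end of cycle $k$, almost surely. Thus $q_*\to1$, and eventually at most $2m_k$ harmful revisions have occurred by the end of cycle $k$.

By Hoeffding's inequality and Borel–Cantelli, for all large $k$, dilution takes $O(m_k)$ rounds and the second step contains at least $\omega p\nu_jMm_k/2$ beneficial revisions. The choice of $M$ then gives $\theta\ge m_k$ during the third step, which adds at most 2 to the regret. For $T$ in cycle $k$, we obtain $\mathcal R_T=O(m_k)$ and $\log T\ge m_{k-1}=m_k/D$. This proves (ii). □
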